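# CONE-MAXIMAL POINTS IN WEAK* COMPACT SETS AND THE ORDER OF QUASI-REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $X$ be a real Banach space of finite codimension $n$ in its bidual. A convex cone in $X^*$ has a maximal point in every nonempty weak* compact set as soon as it has one in every nonempty countable weak* compact set of Cantor–Bendixson rank at most $n+1$. For $n\ge1$, rank $n$ is insufficient in every such space, even for norm-closed cones. If the codimension is infinite, no countable rank is sufficient. We determine the sufficient countable ranks for the weak* dual of every Fréchet space. In particular, convergent sequences suffice exactly when the Fréchet space is totally reflexive.

## 1. Introduction

All linear spaces below are real, and convex cones contain $0$. Given a convex cone $C$, a point $e$ of a set $B$ is *maximal* (up to indifference) if $b\in B$ and $b-e\in C$ imply $e-b\in C$. The set of these points is denoted by $E_C(B)$. We say that $C$ has property $(M)$ if $E_C(B)\ne\emptyset$ for every nonempty compact set $B$.

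Let $\alpha$ be a countable ordinal. A countable compact set $B$ has *rank at most* $\alpha$ if its Cantor–Bendixson derivative $B^{(\alpha+1)}$ is empty. Thus finite sets have rank $0$, and a convergent sequence with its limit has rank at most $1$. We say that $C$ has property $(M_\alpha)$ if $E_C(B)\neq\emptyset$ for every nonempty countable compact set $B$ of rank at most $\alpha$.

For a Banach space $Z$, let $U_Z$ be the closed unit ball and put $d(Z)=\dim Z^{**}/Z$. The space is *quasi-reflexive* if $d(Z)<\infty$.

Hartley [8] proved that every convex cone in $\mathbf R^n$ has $(M)$, and Corley [4] asked about infinite dimensions. Borwein [2] established $(M)$ for closed cones. Sterna-Karwat [18] showed that in a Hausdorff topological linear space $(M)$ follows from the condition

$(*)$ $C\cap L$ is a linear subspace whenever $L$ is a closed subspace and $\overline{C\cap L}$ is linear.

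When $(*)$ fails in a metrizable space, she found a convergent sequence which, together with its limit, has no maximal point. Hence $(*)$, $(M)$ and $(M_1)$ are equivalent in metrizable spaces. She left open whether $(*)$ is necessary in non-pseudometrizable spaces. For later work on cones that guarantee existence, see [7, 12, 17, 19].

Elementary examples show that $(*)$ need not be necessary (see Corollary 2.3), and we claim no priority for that observation. The question behind it is more substantial:

*Without metrizability, how complicated must a compact set be in order to reveal that a cone fails $(M)$?*

We answer this for weak* duals of Fréchet spaces (Theorem 2.2). For a Banach space $X$ and $1\le\alpha<\omega_1$, the answer is that

$$(M_\alpha)\Rightarrow(M)\ \text{ for all convex cones in }(X^*,w^*)\quad\Longleftrightarrow\quad d(X)<\infty\ \text{ and }\ \alpha\ge d(X)+1 .$$

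No separability is assumed. Each dimension of $X^{**}/X$ thus accounts for exactly one more level of limit points.

The closest results known to us concern iterated weak* derived sets, formed by taking limits of bounded nets. For subspaces, and even for absolutely convex sets, one iteration gives the weak* closure whenever $X$ is quasi-reflexive [14]. If $X$ is separable and not quasi-reflexive, subspaces may require arbitrarily long countable iterations [13]. For convex sets, Silber [16] and Ostrovskii [15] found long iterations in every nonreflexive space. These results do not distinguish between positive finite values of $d(X)$. Maximal points lead instead to limits of *increasing* sequences, and these turn out to measure $d(X)$ exactly.

## 2. Results

Dual spaces carry the weak* topology unless another one is named. We use the following known facts.

**THEOREM 2.1.**

(i) (Helly) *If $Z$ is normed, $F\in Z^{**}$ and $H\subset Z^*$ is finite, then some $z\in Z$ with $\|z\|\le\|F\|+1$ agrees with $F$ on $H$.*

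(ii) (Valdivia [20]) *A Banach space $Z$ with $Z^{**}/Z$ separable is the direct sum of a reflexive and a separable closed subspace.*

(iii) (Davis, Figiel, Johnson and Pełczyński [5, Lemma 1]) *Let $A$ be a bounded absolutely convex subset of a Banach space $Y$, and let $|\cdot|_k$ be the gauge of $2^kA+2^{-k}U_Y$. The vectors with $\|y\|_Z=(\sum_{k\ge1}|y|_k^2)^{1/2}<\infty$ form a Banach space $Z$ with $A\subset U_Z$. The inclusion $J:Z\to Y$ is continuous, and $(J^{**})^{-1}(Y)=Z$.*

Recall also that $d$ does not increase on passing to closed subspaces or quotients [3].

Let $X$ be a Fréchet space with dual $X'$. For a continuous seminorm $p$, let $X_p$ be the completion of the normed space $X/\ker p$. We regard $X_p^*$ as a subspace of $X'$. The decisive condition on $X$ is:

$(Q_\alpha)$ For every continuous seminorm $p$ there is a continuous seminorm $q\ge p$ such that $d(X_q)$ is finite and less than $\alpha$.

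For a Banach space $X$, this says that $d(X)$ is finite and less than $\alpha$.

**THEOREM 2.2.** *Let $X$ be a Fréchet space and $1\le\alpha<\omega_1$. Then $(M_\alpha)$ implies $(M)$ for every convex cone in $X'$ if and only if $X$ satisfies $(Q_\alpha)$. If $X$ is a Banach space that fails $(Q_\alpha)$, there is a norm-closed convex cone in $X^*$ that has $(M_\alpha)$ but not $(M)$.*

REMARK 2.1. A compact set $B\subset X'$ is equicontinuous, so it is bounded in $X_p^*$ for all sufficiently large $p$. On bounded subsets of $X_p^*$, the topologies $\sigma(X',X)$ and $\sigma(X_p^*,X_p)$ agree. Moreover, $E_C(B)=E_{C\cap X_p^*}(B)$. We may therefore work in dual Banach spaces.

Let $Z$ be a Banach space. By a *wedge* in $Z^*$ we mean a set closed under addition and under multiplication by strictly positive scalars. For a wedge $P$, put $P_0=P$. For $1\le\alpha<\omega_1$, let $P_\alpha$ consist of the sums of all weak* convergent series with terms in $\bigcup_{\beta<\alpha}P_\beta$. The sets $P_\alpha$ form an increasing family of wedges. Their union $P_\infty$ is the smallest set that contains $P$ and is closed under sums of convergent series. This closure property is familiar from Jameson's work on convex series [10].

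For a convex cone $C$ we always take $P=C\setminus(-C)$. This is a wedge, and $e\in B$ is maximal if and only if $(e+P)\cap B=\emptyset$.

**LEMMA 2.1.** *For $\alpha<\omega_1$, a convex cone $C\subset Z^*$ has $(M_\alpha)$ if and only if $0\notin P_\alpha$.*

PROOF. Call a countable compact set $A$ a *path to* $y$ if $0,y\in A$ and $a+P$ meets $A$ both for $a=0$ and for every $a\in A\setminus\{y\}$. A path to $0$ has no maximal point. We show by induction that for $y\in P_\alpha$ and $\varepsilon>0$ there is a path to $y$ of rank at most $\alpha$ contained in $[0,y]+\varepsilon U_{Z^*}$. Here $[0,y]$ is the line segment.

For $\alpha=0$, take $\{0,y\}$. Otherwise write $y=\sum y_k$, with $y_k\in P_{\beta_k}$, $\beta_k<\alpha$, and partial sums $s_k$, where $s_0=0$. Choose paths $A_k\subset[0,y_k]+2^{-k}U_{Z^*}$ to $y_k$ of rank at most $\beta_k$, and put
$$A=\{y\}\cup\bigcup_{k\ge1}(s_{k-1}+A_k).$$
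Every neighbourhood of $y$ contains all but finitely many of the sets $s_{k-1}+A_k$. Hence $A$ is compact and $A^{(\alpha)}\subset\{y\}$. Each piece ends where the next begins, so $A$ is a path to $y$. For every $m$, the set
$$\bigcup_{j=0}^{m-1}m^{-1}(jy+A)\subset[0,y]+m^{-1}A$$
is again a path to $y$ of rank at most $\alpha$. Since $A$ is bounded, a large $m$ completes the induction. Thus $0\in P_\alpha$ contradicts $(M_\alpha)$.

Now suppose that $0\notin P_\alpha$, and that a nonempty countable compact set $B$ of rank at most $\alpha$ has no maximal point. We claim that for $\beta\le\alpha$ and $x\in B$ there is $y\in B^{(\beta)}$ with $y-x\in P_\beta$.

This is clear for $\beta=0$. For $\beta\ge1$, take nondecreasing ordinals $\beta_k<\beta$ with $\sup(\beta_k+1)=\beta$. Starting from $x_0=x$, choose $x_k\in B^{(\beta_k)}$ with $x_k-x_{k-1}\in P_{\beta_k}$. These points are distinct because $0\notin P_\alpha$. As $B$ is metrizable, a subsequence converges to some $y$. Then $y\in\bigcap_kB^{(\beta_k+1)}=B^{(\beta)}$, and summing the successive differences along the subsequence gives $y-x\in P_\beta$.

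The set $B^{(\alpha)}$ is finite, so repeated use of the claim with $\beta=\alpha$ produces a cycle. This gives $0\in P_\alpha$, a contradiction. ■

A space is *Fréchet–Urysohn* if every point in the closure of a subset is the limit of a sequence from that subset. Weakly compact subsets of Banach spaces have this property.

**LEMMA 2.2.** *If a nonempty compact Fréchet–Urysohn set $B\subset Z^*$ has no maximal point, then $0\in P_\infty$.*

PROOF. Otherwise, writing $x\prec y$ for $y-x\in P_\infty$ defines a strict partial order. Consider a nonempty chain in $B$ with no largest element. Take a well-ordered cofinal subset $T$ and a cluster point $y\in B$ of the net $T$.

For each $t\in T$, some sequence in $\{t'\in T:t\prec t'\}$ converges to $y$. It has a constant or a strictly increasing subsequence. In either case $t\prec y$, since $P_\infty$ is closed under series. Zorn's lemma now gives a $\prec$-maximal point of $B$, and this point belongs to $E_C(B)$. ■

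The next result says that in a quasi-reflexive space a transfinitely iterated zero sum can be replaced by one of depth $d(Z)+1$. Step 2 of the proof adapts a device of Ostrovskii [14, Theorem 3] to series: a vector in a finite-dimensional space records the failure of weak convergence, and Mazur's theorem restores norm bounds.

**PROPOSITION 2.1.** *Let $Z$ be a Banach space with $d(Z)=n<\infty$. A convex cone $C\subset Z^*$ has $(M)$ if and only if $0\notin P_{n+1}$.*

PROOF. One implication follows from Lemma 2.1. Suppose that $(M)$ fails. We must show that $0\in P_{n+1}$.

*Step 1. Two reductions.* Write $Z=R\oplus S$ with $R$ reflexive and $S$ separable. A compact subset of $Z^*$ lies in the product of a weakly compact set and a metrizable compact set. Such a product is homeomorphic to a weakly compact set. By Lemmas 2.2 and 2.1, some nonempty countable compact set has no maximal point.

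That set lies in $R_0\oplus S^*$ for a separable closed subspace $R_0\subset R^*$. This is the weak* dual of the separable space $R_0^*\oplus S$, for which $d=n$. Intersecting $C$ with it, we may assume that $Z$ is separable. We still have $0\in P_\infty$.

The set $L=P_\infty\cap(-P_\infty)$ is a linear subspace closed under series. Suppose that $y\in L$ is the sum of a series with terms $y_k\in P_\infty$. Then
$$-y_k=-y+\sum_{j\ne k}y_j\in P_\infty ,$$
so every $y_k$ lies in $L$. By induction, $P_\beta\cap L=(P\cap L)_\beta$ for all $\beta$. Replacing the wedge $P$ by $P\cap L$, we may assume that $P_\infty=L$.

Put $Y=Z^*$, and let $\operatorname{cl}$ denote norm closure. For $k=0,1,\dots$ define
$$D_k=\{F\in Z^{**}:F\ge0\text{ on }P_k\},\qquad d_k=\dim\,(Z+\operatorname{span}D_k)/Z .$$
Then $n\ge d_0\ge d_1\ge\cdots$.

*Step 2. If $d_k=d_{k+1}$, then $P_{k+2}\subset\operatorname{cl}P_{k+1}$.*

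Let $W\subset Y^{**}$ be the annihilator of $Z$. It has dimension $n$. Put
$$N=\{w\in W:w=0\text{ on }D_k\}.$$
Write $\sigma$ for the topology $\sigma(Y^{**},Y^*)$. By the bipolar theorem, the subspace $N$ lies in the $\sigma$-closure of $P_k$. Since $d_k=d_{k+1}$, there are $F_1,\dots,F_r\in D_{k+1}$ whose common kernel in $W$ is $N$.

Call a series with terms in $P_k$, partial sums $s_i$ and weak* sum $s$ *regular, with defect* $w\in W$, if $s_i\to s+w$ in $\sigma$. As $Z^{**}/Z$ is finite-dimensional, every convergent series becomes regular after its terms are suitably grouped. Under termwise addition of regular series, both sums and defects add.

For a regular series, $s_i$ and $s-s_i$ both belong to $P_{k+1}$. Applying $F\in D_{k+1}$ and passing to the limit gives $-F(s)\le w(F)\le0$. Use this for $F_1,\dots,F_r$. We obtain a constant $c$, independent of the series, such that
$$\operatorname{dist}(w,N)\le c\|s\|.\tag{1}$$

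Let $y=\sum y_j$ with $y_j\in P_{k+1}$. Denote the partial sums by $t_m$ and put $K=\sup\|t_m\|<\infty$. Write each $y_j$ as the sum of a regular series with partial sums $s_{j,i}$ and defect $w_j$. By (1),
$$w_1+\dots+w_m=b_m+\ell_m,\qquad b_m\in W,\quad\|b_m\|\le cK,\quad \ell_m\in N .$$
The remainders $r_{m,i}=t_m-\sum_{j\le m}s_{j,i}$ tend to $-b_m-\ell_m$ in $\sigma$ as $i\to\infty$.

Fix $\varepsilon>0$ and a dense sequence $(z_j)$ in $Z$. By Theorem 2.1(i), $b_m$ lies in the $\sigma$-closure of
$$H_m=\{v\in Y:\|v\|\le cK+1,\ v(z_1)=\dots=v(z_m)=0\}.$$

Put $i_0=0$ and suppose that $i_{m-1}$ has been chosen. Consider the pairs
$$(g-\rho-v,\ g+h),\qquad g,h\in P_k,\quad v\in H_m,\quad\rho\in\operatorname{conv}\{r_{m,i}:i>i_{m-1}\}.$$
They form a convex subset of $Y\times Y$. Letting $g\to-\ell_m$, $h\to\ell_m$, $v\to b_m$ and $\rho\to-b_m-\ell_m$ shows that $(0,0)$ is in its weak closure. By Mazur's theorem we can choose $g_m,h_m,v_m,\rho_m$ so that both coordinates have norm less than $\varepsilon2^{-m}$. Let $i_m$ be the largest index used in $\rho_m$.

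The sequence $g_m-\rho_m$ is bounded and tends to zero at each $z_j$. Hence it is weak* null.

Put $e_m=t_m-\rho_m$ and $e_0=h_0=0$. Clearly $e_1\in P_k$. For $m\ge2$, the difference $e_m-e_{m-1}$ is a convex combination of vectors
$$s_{m,i}+\sum_{j<m}(s_{j,i}-s_{j,i'}),\qquad i>i',$$
so it also belongs to $P_k$. Thus the series $\sum_m(e_m-e_{m-1}+g_m+h_{m-1})$ has terms in $P_k$. Its $m$-th partial sum is
$$t_m+(g_m-\rho_m)+\sum_{j<m}(g_j+h_j).$$
These sums converge weak* to a point within distance $\varepsilon$ of $y$. This proves Step 2.

*Step 3. $P_n$ is norm dense in $L$.*

Suppose first that $d_k=d_{k+1}$ for some $k<n$. Given a convergent series with terms in $\operatorname{cl}P_{k+1}$, replace its $j$-th term by an element of $P_{k+1}$ within distance $\varepsilon2^{-j}$. This shows that its sum lies in $\operatorname{cl}P_{k+2}$, which equals $\operatorname{cl}P_{k+1}$ by Step 2. So $\operatorname{cl}P_{k+1}$ is closed under series, and it therefore contains $L$.

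Otherwise $d_n=0$, that is, $D_n\subset Z$. Every $F\in D_n$ is then weak* continuous, and hence nonnegative on $P_\infty=L$. The Hahn–Banach theorem gives $L\subset\operatorname{cl}P_n$.

We finish as in [18, Proposition 2.1]. By density, choose $y_1,y_2,\ldots\in P_n\subset L$ successively with $\|y_1+\dots+y_j\|<2^{-j}$. Then $0=\sum y_j\in P_{n+1}$. ■

For the converse we need triangular systems of the kind used by James [9] and by Davis and Johnson [6]. We write $[k\le N]$ for $1$ if $k\le N$ and for $0$ otherwise.

**LEMMA 2.3.** *Let $1\le\alpha<\omega_1$, let $I=\{i:1\le i\le\alpha\}$, and suppose that the Fréchet space $X$ fails $(Q_\alpha)$. Then there are a fundamental sequence of seminorms $p_1\le p_2\le\cdots$, functionals $u_{i,k},v_k\in X_{p_1}^*$, and vectors $x^l_{i,N},z_N\in X$, where $i\in I$ and $k,l,N\ge1$, such that*
$$u_{i,k}(x^l_{j,N})=\delta_{ij}[k\le N],\qquad v_k(z_N)=\delta_{kN},\qquad u_{i,k}(z_N)=v_k(x^l_{j,N})=0.\tag{2}$$
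*In the norm of $X^*_{p_1}$, each sequence $(u_{i,k})_k$ is bounded and $v_k\to0$. Moreover, for every $l$,*
$$c_l:=\sum_{i\in I}\sup_Np_l(x^l_{i,N})<\infty .$$

PROOF. Let $p_1$ witness the failure of $(Q_\alpha)$, and extend it to an increasing fundamental sequence. Write $X_l=X_{p_l}$, and let $T_l:X_l\to X_1$ be the canonical map. The images $V_l$ of $T_l^{**}(X_l^{**})$ in $X_1^{**}/X_1$ form a decreasing sequence of subspaces.

Suppose that $\dim V_l$ is finite and less than $\alpha$. Apply Theorem 2.1(iii) to $A=T_l(U_{X_l})$. For every $k$,
$$J^{**}(U_{Z^{**}})\subset2^{k+1}T_l^{**}(U_{X_l^{**}})+2^{1-k}U_{X_1^{**}},$$
because the right side is weak* compact and contains $J(U_Z)$. As $V_l$ is closed, $J^{**}$ induces an injection of $Z^{**}/Z$ into $V_l$. A suitable multiple $q$ of the seminorm $x\mapsto\|T_lx\|_Z$ on $X$ is continuous and dominates $p_1$. Since $X_q$ is isomorphic to a closed subspace of $Z$, we get $d(X_q)\le\dim V_l$. This contradicts the choice of $p_1$.

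We next find $G_i\in(X_1^{**}/X_1)^*$ and $\xi_i^l\in V_l$ with $G_i(\xi^l_j)=\delta_{ij}$ for all $i,j,l$. There are two cases.

(a) Some $V_l$ is finite-dimensional. Then $\alpha$ is finite, and the $V_l$ stabilize at a space of dimension at least $\alpha$. Choose $\alpha$ independent vectors in that space, use them for every $l$, and take biorthogonal functionals.

(b) Every $V_l$ is infinite-dimensional. Choose inductively a biorthogonal system $(\eta_{i,l},H_{i,l})$, indexed by $I\times\mathbf N$, with $\eta_{i,l}\in V_l$. At each step, take a nonzero vector annihilated by the preceding functionals and apply the Hahn–Banach theorem. Choose $\lambda_{i,l}>0$ so that $G_i=\sum_l\lambda_{i,l}H_{i,l}$ converges in norm, and put $\xi_i^l=\eta_{i,l}/\lambda_{i,l}$.

Lift $\xi_i^l$ to $F_i^l\in X_l^{**}$. Regard $G_i$ as an element of $X_1^{***}$ that vanishes on $X_1$. Then $G_i(F_j^l|_{X_1^*})=\delta_{ij}$, and adding an element of $X$ to $F^l_j$ preserves this identity.

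List $I\times\mathbf N$ in a sequence in which $(i,k)$ precedes $(i,k+1)$. At step $(i,k)$ do the following.

1. Add an element of $X$ to $F_i^k$ so that $F_i^k(u_{j,m})=\delta_{ij}$ for all previously chosen $u_{j,m}$.
2. By Theorem 2.1(i), choose $u_{i,k}\in X_1^*$ of norm at most $\|G_i\|+1$ that agrees with $G_i$ on all vectors $x^l_{j,N}$ chosen so far and on all $F_j^l$ adjusted so far.
3. For $l\le k$, choose $x^l_{i,k}\in X$ with $p_l(x^l_{i,k})\le\|F_i^l\|+1$ that agrees with $F_i^l$ on all $u_{j,m}$ chosen so far, including $u_{i,k}$. For $l>k$, put $x^l_{i,k}=x^1_{i,k}$.

We have $u_{i,k}(x^1_{i,k})=1$, while every later functional vanishes at $x^1_{i,k}$. The chosen functionals are therefore linearly independent, which makes the first operation possible. The construction gives the first identity in (2). It also makes $(u_{i,k})_k$ bounded in $X_1^*$ and $(x^l_{i,N})_N$ bounded for $p_l$.

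Now put
$$v_k=u_{1,3k+1}-u_{1,3k+2},\qquad z_N=x^1_{1,3N+1}-x^1_{1,3N}.$$
Retain only the $u_{i,3k}$ and $x^l_{i,3N}$, and renumber them. All of (2) then holds. Rescale the pairs $(v_k,z_k)$ so that $\|v_k\|\to0$.

Finally, for each $i$, multiply all $x^l_{i,N}$ by a positive constant and divide all $u_{i,k}$ by the same constant. If $i$ is the $m$-th element in an enumeration of $I$, arrange that $\sup_Np_l(x^l_{i,N})\le2^{-m}$ for $l\le m$. Then every $c_l$ is finite. ■

The cone below is defined by equations with nonnegative unknowns. Related systems of equations appear in Silber's analysis of derived sets [16].

**PROPOSITION 2.2.** *Let $1\le\alpha<\omega_1$, and suppose that the Fréchet space $X$ fails $(Q_\alpha)$. Then some convex cone $C\subset X'$ has $(M_\alpha)$ but not $(M)$. With the seminorms of Lemma 2.3, $C$ can be chosen so that $C\cap X_{p_l}^*$ is norm closed in $X_{p_l}^*$ for every $l$.*

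PROOF. Use the system of Lemma 2.3. Put $Y_l=X_{p_l}^*$, with norm $\|\cdot\|_l$, and let $\tau=\alpha+1$.

*Step 1. The cone.* For each ordinal $j$ with $2\le j\le\tau$, choose a nondecreasing sequence $\varphi(j,k)\in I$ with $\sup_k(\varphi(j,k)+1)=j$. For successor $j$, take the constant sequence equal to its predecessor. Choose also pairwise distinct integers $\nu(j,k)>k$.

For a real array $a=(a_{j,k})$, where $1\le j\le\tau$ and $k\ge1$, define the finite sums
$$S_{i,N}(a)=\sum\{a_{j,k}:j\ge2,\ \varphi(j,k)=i,\ \nu(j,k)\le N\}.$$
Call $a$ a *flow* for $y\in X'$ if its entries are nonnegative and
$$y(x^l_{i,N})=S_{i,N}(a)-a_{i,N},\qquad y(z_N)=a_{\tau,N}-a_{\tau,N+1}\tag{3}$$
for all $i\in I$ and $l,N\ge1$.

Only entries with $k<N$ occur in $S_{i,N}$. By induction on $N$, each entry of a flow is therefore a fixed linear combination of $a_{\tau,1}$ and finitely many values of $y$. If row $\tau$ tends to zero, then $a_{\tau,1}=\sum_Ny(z_N)$. So $y$ has at most one flow whose row $\tau$ tends to zero.

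Let $C$ consist of all $y$ that have a flow in which every row tends to zero. This is a convex cone. For $0\le\beta\le\alpha$, let $R_\beta$ consist of all $y$ that have a *nonzero* flow whose rows $j>\beta$ tend to zero. The uniqueness just noted gives
$$P=C\setminus(-C)=R_0,\qquad 0\notin R_\alpha .$$

Let $1\le\beta\le\alpha$, and suppose that $y\in Y_l$ has a flow whose rows $j\ge\beta$ tend to zero. Let $N\to\infty$ in the first equation of (3), and sum over $\beta\le i\le\alpha$. This gives
$$\sum_{j\ge2,\ \varphi(j,k)\ge\beta}a_{j,k}\le c_l\|y\|_l.\tag{4}$$

*Step 2. $C$ has $(M_\alpha)$.* Fix $l$. We prove by induction that
$$(P\cap Y_l)_\beta\subset R_\beta\qquad(\beta\le\alpha),$$
where the left side is computed in the dual Banach space $Y_l$. The case $\beta=0$ is known.

Let $\beta\ge1$, and let $y$ be the sum of a series in $Y_l$ with terms in $\bigcup_{\gamma<\beta}R_\gamma$. Its partial sums $y_m$ are bounded in $Y_l$. They have nonzero flows $a^m$ which increase with $m$ and whose rows $j\ge\beta$ tend to zero.

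Since $\varphi(\tau,1)=\alpha\ge\beta$, inequality (4) bounds $a^m_{\tau,1}$. Hence every entry of $a^m$ is bounded in $m$, and the entrywise limit $a$ is a nonzero flow for $y$. The sum in (4) remains finite for $a$. If $j>\beta$, then $\varphi(j,k)\ge\beta$ for all large $k$, so row $j$ of $a$ is summable. Thus $y\in R_\beta$.

It follows that $0\notin(P\cap Y_l)_\alpha$ for every $l$. Lemma 2.1 and Remark 2.1 give $(M_\alpha)$.

*Step 3. $C$ fails $(M)$.* With $v_0=0$, put
$$f_{i,k}=u_{i,k+1}-u_{i,k}\quad(i\in I),\qquad f_{\tau,k}=v_k-v_{k-1},$$
$$g_{1,k}=f_{1,k},\qquad g_{j,k}=f_{j,k}+u_{\varphi(j,k),\nu(j,k)}\quad(2\le j\le\tau).$$
By (2), the array with $1$ at $(j,k)$ and zero elsewhere is a flow for $g_{j,k}$. Hence $g_{j,k}\in P$.

Let $Z$ be the closed span in $X_{p_1}$ of the images of all $x^l_{i,N}$ and $z_N$. The conditions defining $C$ also define a cone $\widetilde C\subset Z^*$. Put $\widetilde P=\widetilde C\setminus(-\widetilde C)$. For $y\in Y_1$, we have $y\in P$ exactly when $y|_Z\in\widetilde P$.

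Restrict the functionals above to $Z$. By (2) and boundedness, $u_{i,k}\to0$ weak* in $Z^*$ as $k\to\infty$. Consequently,
$$-u_{i,N}=\sum_{k\ge N}f_{i,k},\qquad 0=\sum_{k\ge1}f_{\tau,k}.\tag{5}$$

We show by induction on $j\le\tau$ that $f_{j,k}\in\bigcup_{\gamma<j}\widetilde P_\gamma$ for all $k$. This holds for $j=1$. If it holds for all $i<j$, then (5) gives $-u_{i,N}\in\widetilde P_i$ for those $i$. Therefore
$$f_{j,k}=g_{j,k}-u_{\varphi(j,k),\nu(j,k)}\in\widetilde P_{\varphi(j,k)},$$
which completes the induction. The second identity in (5) now yields $0\in\widetilde P_\tau$.

By Lemma 2.1, some nonempty compact set $\widetilde B\subset rU_{Z^*}$, with $r>0$, has no $\widetilde C$-maximal point. The set
$$B=\{y\in rU_{Y_1}:y|_Z\in\widetilde B\}$$
is compact. By the Hahn–Banach theorem, restriction maps $B$ onto $\widetilde B$. Hence $y+P$ meets $B$ for every $y\in B$, and $E_C(B)=\emptyset$.

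*Step 4. Closedness.* Let $y_m\in C\cap Y_l$ converge to $y$ in $\|\cdot\|_l$, and let $a^m$ be their flows with all rows tending to zero. Apply (4) with $\beta=1$. Along a subsequence, $a^m$ converges entrywise to a flow $a$ for $y$. By Fatou's lemma, $\sum_{j\ge2,\,k\ge1}a_{j,k}<\infty$. It remains to treat row $1$.

Write $S=\lim_NS_{1,N}$. We have $\lim_Ny_m(x^l_{1,N})=S(a^m)$, and $y_m(x^l_{1,N})\to y(x^l_{1,N})$ uniformly in $N$. So
$$\lim_Ny(x^l_{1,N})=\lim_mS(a^m)\ge S(a).$$
By (3), $\lim_Na_{1,N}\le0$. The entries are nonnegative, so row $1$ tends to zero and $y\in C$. ■

PROOF OF THEOREM 2.2. Suppose that $(Q_\alpha)$ holds and that $C$ fails $(M)$. By Remark 2.1, $C\cap X_q^*$ fails $(M)$ for some $q$ such that $n=d(X_q)$ is finite and less than $\alpha$. Proposition 2.1 and Lemma 2.1 provide a nonempty countable compact set of rank at most $n+1\le\alpha$ with no maximal point. Thus $C$ fails $(M_\alpha)$.

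The converse is Proposition 2.2. If $X$ is a Banach space, then $p_l$ is an equivalent norm for large $l$, so the cone constructed there is norm closed. ■

Let $r(X)$ be the least countable ordinal $\alpha\ge1$ such that $(M_\alpha)$ implies $(M)$ for all convex cones in $X'$. Put $r(X)=\infty$ if there is no such ordinal.

**COROLLARY 2.1.** *For every Banach space $X$,*
$$r(X)=1+\dim X^{**}/X ,$$
*where an infinite dimension is read as $\infty$. For Fréchet spaces, the values of $r(X)$ are exactly $1,2,\dots,\omega$ and $\infty$.*

PROOF. The formula restates Theorem 2.2. The conditions $(Q_\alpha)$ coincide for all infinite countable $\alpha$, so no other values occur. Let $\mathcal J$ be the James space, for which $d(\mathcal J)=1$. Then $r(\ell^2)=1$, $r(\mathcal J^n)=n+1$ and $r(c_0)=\infty$.

A Banach quotient of $X$ is a quotient of $X_q$ for all large $q$, and therefore inherits $(Q_\alpha)$. The product $\mathcal J^{\mathbf N}$ satisfies $(Q_\omega)$ and has every $\mathcal J^n$ as a quotient. Hence $r(\mathcal J^{\mathbf N})=\omega$. ■

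In particular, no countable rank suffices for the usual weak* topologies of $\ell^1$, $\ell^\infty$, $L^\infty[0,1]$ or the space of measures on $[0,1]$, even for norm-closed cones.

A Fréchet space is *totally reflexive* if all its Hausdorff quotients are reflexive.

**COROLLARY 2.2.** *A Fréchet space $X$ is totally reflexive if and only if every convex cone in $X'$ that fails $(M)$ already fails it on a convergent sequence together with its limit.*

PROOF. Condition $(Q_1)$ says that $X$ is isomorphic to a closed subspace of a countable product of reflexive Banach spaces. By Valdivia's theorem [21], this is equivalent to total reflexivity. By Remark 2.1 and Lemma 2.1, failure of $(M_1)$ gives a series in $P$ with sum zero. Its partial sums and their limit form a set with no maximal point. Now apply Theorem 2.2 with $\alpha=1$. ■

Reflexivity alone is insufficient here. The Fréchet–Montel space of Köthe and Grothendieck has $\ell^1$ as a quotient [11, §31.5], so it has $r(X)=\infty$.

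Finally, we identify the spaces in our class for which Sterna-Karwat's condition remains necessary.

**COROLLARY 2.3.** *Let $X$ be a Fréchet space. Every convex cone in $X'$ with $(M)$ satisfies $(*)$ if and only if $X$ is isomorphic to a reflexive Banach space.*

PROOF. If $X$ is a reflexive Banach space, convex subsets of $X'$ have the same norm and weak* closures. When $(*)$ fails, [18, Proposition 2.1] gives a nonempty norm compact set with no maximal point.

If $X$ is a nonreflexive Banach space, take $F\in X^{**}$ with $\operatorname{dist}(F,X)>1$. Consider the Bishop–Phelps cone [1]
$$C=\{y:F(y)\ge\|y\|\}.$$
It is nonzero, pointed and norm closed. Bounded chains are norm Cauchy nets, so Zorn's lemma gives $(M)$. By the bipolar theorem, the dual cone of $C$ in $X^{**}$ is $\mathbf R_+(F+U_{X^{**}})$, which meets $X$ only at $0$. Thus $C$ is weak* dense and fails $(*)$.

If $X$ is not normable, choose an increasing fundamental sequence of seminorms for which the spaces $Y_l=X_{p_l}^*$ increase strictly. Take $y_l\in Y_{l+1}\setminus Y_l$. Let $C$ consist of zero and the finite linear combinations of the $y_l$ whose last nonzero coefficient is positive. Since $y_{l+1}+\mathbf Ry_l\subset C$, a functional that is nonnegative on $C$ vanishes on $C$. Hence $\overline C$ is linear and $(*)$ fails. Each $C\cap Y_l$ is finite-dimensional and therefore satisfies $(*)$ [18, Remark 2.1]. So $C$ has $(M)$ by [18, Theorem 2.2] and Remark 2.1 above. ■
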